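# Dynamic Pricing with Multiple Products on a Price Ladder

Claude

*Autonomous unpublished manuscript*

We study a seller who prices $n$ products without knowing the demand, and who must keep the prices in a fixed order $p_1\le\dots\le p_n$. Expected revenue is smooth and strongly concave, but the cross-price effects need not be sparse or of low rank. We determine the minimax regret after $T$ periods, up to constant factors, for all $n$ and $T$. It is
$$\min\{T^{5/7},\ n^{2/5}T^{3/5},\ n\sqrt T\}.$$
If the constraints are known not to bind at the optimum, it is $\min\{T^{2/3},n\sqrt T\}$. Without the order constraint it is $\min\{T,n\sqrt T\}$ in both cases. A ladder therefore makes learning possible with any number of products, and it also makes a boundary optimum strictly harder to learn than an interior one. The optimal policies use only total revenue and need only its second moment. The lower bounds hold already for linear Poisson demand.

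*Keywords:* dynamic pricing; price ladder; minimax regret; bandit optimization

## 1. Introduction

Many firms sell a line of products that differ in size, speed, or quality, and cannot charge less for a better product than for a worse one. Such a restriction is called a price ladder (Rusmevichientong et al. [13]). When demand is unknown, the ladder has two opposite effects on learning. It leaves fewer price vectors to choose from. It also limits price dispersion, because experiments must respect the order too, and only a few neighboring products can then have markedly different prices.

Learning with a fixed number of products is studied by den Boer [3], Keskin and Zeevi [8], and Walton and Zhang [16], among others. Bounds that remain useful for many products have been derived from structure in the demand function, such as low rank (Mueller et al. [11]) or sparsity (Keskin et al. [7]). The model of den Boer [3] suggests another source of structure, since it admits joint constraints such as $p_1\le p_2$. Their effect is absorbed there in unspecified constants. In its §5.8, that paper also obtains weaker bounds, of order $T^{5/6}$ or about $T^{3/4}$, for an optimum on the boundary of the admissible set, and asks for lower bounds in that situation.

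We ask what order constraints do to the regret when the number of products is large. Let the $n$ products form $N$ lines of equal length, each with its own ladder. We show that the minimax regret is of order
$$\min\{T,\ N^{4/7}T^{5/7},\ (Nn)^{2/5}T^{3/5},\ n\sqrt T\}.\tag{1}$$
If the constraints do not bind at the optimum, it is of order
$$\min\{T,\ (NT)^{2/3},\ n\sqrt T\}.\tag{2}$$
For a single ladder this gives the following picture.

| | $T\le n^{7/2}$ | $n^{7/2}\le T\le n^6$ | $T\ge n^6$ |
|---|---|---|---|
| Constraints may bind | $T^{5/7}$ | $n^{2/5}T^{3/5}$ | $n\sqrt T$ |
| Constraints do not bind | $T^{2/3}$ | $T^{2/3}$ | $n\sqrt T$ |

In particular, the seller can learn good prices when $T$ is much smaller than $n$, while the design matrix of [3] is still singular. The available bounds for strongly concave bandit optimization over general convex sets (Hazan and Levy [4], Ito [6]) give no information before $T$ reaches $n^2$.

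Our policy builds a price vector from small increments. Each increment has its own bandit algorithm, which decides where on the ladder the increment starts. A penalty keeps the increments approximately in order, so that each of them has only a short stretch of the ladder to explore.

Section 2 introduces the model, and §3 describes the policy. The regret bounds are stated in §4. Section 5 discusses the rates, related work, and limitations. All proofs are in §6.

## 2. Model and assumptions

**2.1. Model and notation.** A firm sells $n$ products, divided into $N$ lines of $n/N$ ranked products each. The admissible set $\mathcal P$ consists of all $p\in[1,2]^n$ that are nondecreasing along every line. Thus $N=1$ is a single ladder and $N=n$ is a box.

In period $t$ the firm chooses $p(t)\in\mathcal P$ and observes a demand vector $D(t)$. Given the past, the distribution of $D(t)$ depends only on $p(t)$. The revenue is $Y(t)=\sum_ip_i(t)D_i(t)$, and $r(p)$ denotes its expectation at price $p$.

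We use the inner product $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|$. Gradients refer to this inner product, so $(\nabla r)_i=n\,\partial r/\partial p_i$. We assume that $r$ is continuously differentiable and that, for known positive constants $m\le L$, $G$, $\sigma$ and all $p,p'\in\mathcal P$,
$$\tfrac m2\|p'-p\|^2\le r(p)+\langle\nabla r(p),p'-p\rangle-r(p')\le\tfrac L2\|p'-p\|^2,\tag{A1}$$
$$\|\nabla r(p)\|_\infty\le G,\tag{A2}$$
$$E[Y(t)^2\mid p(t)=p]\le\sigma^2.\tag{A3}$$
Let $p^*$ be the maximizer of $r$ on $\mathcal P$. By (A1), $r(p^*)-r(p)\ge\frac m2\|p-p^*\|^2$ on $\mathcal P$. We say that the constraints *do not bind* if $\nabla r(p^*)=0$. This includes every interior optimum.

A policy chooses prices from past observations and may randomize. Its regret is
$$\operatorname{Regret}(T)=E\sum_{t=1}^T\big(r(p^*)-r(p(t))\big).$$
Let $R(n,N,T)$ be the infimum over policies of the worst-case regret under (A1)–(A3). Let $R^0(n,N,T)$ be the same quantity for the models in which the constraints do not bind.

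*Notation.* The letters $c$ and $C$ denote positive constants that depend only on $m,L,G,\sigma$. We write $|S|$ for Lebesgue measure, $\triangle$ for symmetric difference, and $\bar v$ for the average of the coordinates of a vector $v$.

**2.2. Discussion of model assumptions.** The scaling describes a market of fixed size that is shared by $n$ products. Consider the generalized linear model of [3],
$$E[D_i]=n^{-1}h_i\Big(\beta_{i0}+\sum_{i'=1}^n\beta_{ii'}p_{i'}\Big).$$
Suppose that the $h_i$ and their first two derivatives are bounded on the relevant range, and that the slope matrix $B=(\beta_{ii'})$ has bounded absolute row and column sums. Then (A2) and the second inequality in (A1) hold with constants independent of $n$. Independent Poisson or Bernoulli demands satisfy (A3), which also allows dependence and heavy tails.

The first inequality in (A1) is a global version of the local Hessian condition in [3]. For identity links it says that $B+B^T\preceq-mI$. Our policies do not use a parametric form.

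## 3. Adaptive pricing policy

For each line, cut $(1,2]$ into intervals called *layers*. Index the layers of all lines together by $j$, and let layer $j$ have length $\delta_j$ and midpoint $c_j$.

A *configuration* $x$ gives each layer a position $x_j\in\{0,\dots,n/N\}$. The layer is charged to all products of its line except the lowest $x_j$. Let $S_i(x)$ be the union of the layers charged to product $i$, and set
$$p_i(x)=1+|S_i(x)|.$$
Every configuration gives an admissible price, so the layers can experiment independently. We write $x^{j\to a}$ for $x$ with layer $j$ moved to position $a$.

Define
$$W(x)=\frac1n\sum_i\Big(1+\int_{S_i(x)}2u\,du-p_i(x)^2\Big),\qquad F(x)=r(p(x))-\frac m2W(x).$$
The penalty $W$ is known to the seller. It is positive when some product is charged a high layer but not a lower one. For $q\in\mathcal P$ we also define
$$\Psi_q(x)=\frac1n\sum_i\int_{S_i(x)\triangle(1,q_i]}2|u-q_i|\,du.$$

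Call $q$ *aligned* if every $q_i$ is an endpoint of a layer of its line. There is then a configuration $z$ with $S_i(z)=(1,q_i]$ for all $i$, which we call the *ordered configuration* of $q$. It has $W(z)=0$. Put
$$\psi_j(a)=\frac{2\delta_j}{n}\sum_{i\text{ between }z_j\text{ and }a}|c_j-q_i|.$$
The sum runs over the $|a-z_j|$ products whose price changes when layer $j$ moves from $z_j$ to $a$.

**Lemma 1.** *For all $x$ and all $q\in\mathcal P$, we have $0\le W(x)\le1$ and*
$$\Psi_q(x)=\|p(x)-q\|^2+W(x).\tag{3}$$
*If $q$ is aligned, then $\Psi_q(x)=\sum_j\psi_j(x_j)$, and*
$$\psi_j(a)\ge\frac{\delta_j^2|a-z_j|}{n},\qquad\frac1n\sum_j\delta_j|x_j-z_j|\le\sqrt{2\Psi_q(x)}.\tag{4}$$

The next proposition shows that the gains from moving one layer at a time account for almost all of the gain from moving all layers.

**Proposition 1 (Separate Moves).** *For all configurations $x$ and $y$,*
$$F(y)-F(x)\le\sum_j\big(F(x^{j\to y_j})-F(x)\big)+\frac L{2n}\sum_j\delta_j^2|x_j-y_j|.$$

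The policy works in epochs of increasing resolution. Each epoch explores around a reference price $q$ taken from the previous one.

> **Adaptive pricing policy $\Phi$**
>
> *Initialization.* Set $\bar\sigma=\sigma+m$, $\theta=m/(700(L+1))$, $\Gamma=\lceil(300\bar\sigma/\theta^2)^2\rceil$, and $q=(1,\dots,1)$.
>
> For each epoch $e=1,2,\dots$, set
> $$k=2^e,\quad s=\min\{Nk,n\},\quad d=\min\{Nk^2,n\},\quad\tau=\Gamma sdk^4,\quad\eta=\frac1{3\bar\sigma\sqrt\tau}.$$
>
> (I) *Layers.* For each line, let $Q$ be the set of its prices under $q$. Starting from $(1,2]$, keep bisecting every interval $U$ with $|U|>\max\{1/k,\ \theta\operatorname{dist}(U,Q)\}$. The remaining intervals are the layers. Let $z$ be the ordered configuration of $q$, and put $w_j(a)=1+sk^2\psi_j(a)$.
>
> (II) *Menus.* Let $A_j$ consist of the positions in $z_j+\lceil n/d\rceil\mathbb Z$. Define a distribution on $A_j$ by
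> $$\mu_j(a)=\frac{\theta^2s}{4d\,w_j(a)^2}\qquad(a\ne z_j),$$
> with the remaining mass on $z_j$.
>
> (III) *Pricing.* In each of the next $\tau$ periods, draw $X_j\sim\mu_j$ independently and charge $p(X)$. Observe the revenue $Y$, and put $\tilde Y=Y-\frac m2W(X)$. Then update every layer $j$ as follows. Let $a^\circ$ maximize $\mu_j$, and set $\hat g(a^\circ)=0$. For $a\ne a^\circ$, set
> $$Z(a)=\tilde Y\Big(\frac{\mathbf 1\{X_j=a\}}{\mu_j(a)}-\frac{\mathbf 1\{X_j=a^\circ\}}{\mu_j(a^\circ)}\Big),\qquad\hat g(a)=\min\Big\{Z(a),\frac1{4\eta\sqrt{\mu_j(a)}}\Big\}+\frac{2\eta\bar\sigma^2}{\sqrt{\mu_j(a)}}.$$
> Replace $\mu_j(a)$ by $\big(\mu_j(a)^{-1/2}-\eta\hat g(a)+\lambda\big)^{-2}$. Here $\lambda$ is the unique number for which all brackets are positive and the new weights sum to one.
>
> (IV) *Reference.* Replace $q$ by the price charged in a uniformly chosen period of the epoch.

All layer endpoints and all $q_i$ are multiples of $1/k$. It follows that $\delta_j\ge1/k$ and that $q$ is aligned in step (I).

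For constraints that do not bind we use a variant $\Phi^0$, which sets $d=s$ throughout. In epochs with $Nk\le n$, it also replaces the evenly spaced menus by *geometric menus*. These consist of $z_j$ and, for each integer $l\ge1$ and each side of $z_j$, the nearest position with $w_j\ge(1+\theta^2)^l$, if there is one.

**Proposition 2 (Size of the Menus).** *In every epoch of $\Phi$ or $\Phi^0$,*
$$\sum_{a\in A_j\setminus\{z_j\}}w_j(a)^{-2}\le\frac{2d}{\theta^2s}\quad\text{for all }j,\tag{5}$$
$$\sum_j\sum_{a\in A_j\setminus\{z_j\}}w_j(a)^{-1}\le\frac{48d}{\theta^2},\tag{6}$$
$$\sum_{j:\,x_j\ne z_j}w_j(x_j)\le s\big(1+2k^2\Psi_q(x)\big)\quad\text{for all }x.\tag{7}$$

By (5), step (II) leaves mass at least $1/2$ on $z_j$. Inequality (6) says that all layers together effectively have only $O(d)$ positions to explore.

## 4. Bounds on the regret

The upper bounds below hold for all $m,L,G,\sigma$. For the lower bounds we assume $m\le1$, $L\ge3$, $G\ge3$, and $\sigma\ge7$, so that the model class contains our examples.

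**4.1. Constraints that may bind.**

**Theorem 1.** *For all $n$, $N$, and $T$, the minimax regret $R(n,N,T)$ lies between $c$ and $C$ times*
$$\min\{T,\ N^{4/7}T^{5/7},\ (Nn)^{2/5}T^{3/5},\ n\sqrt T\}.$$
*The upper bound is attained by $\Phi$, without knowledge of $T$. The lower bound holds for independent Poisson demands whose means are affine in the prices.*

**4.2. Constraints that do not bind.**

**Theorem 2.** *For all $n$, $N$, and $T$, the minimax regret $R^0(n,N,T)$ lies between $c$ and $C$ times*
$$\min\{T,\ (NT)^{2/3},\ n\sqrt T\}.$$
*The upper bound is attained by $\Phi^0$, without knowledge of $T$. The lower bound holds for independent Poisson demands with affine means and $p^*\in\operatorname{int}(\mathcal P)$.*

For a box, both rates equal $\min\{T,n\sqrt T\}$, so a boundary optimum costs only a constant factor. For a single ladder, their ratio reaches $n^{1/6}$ at $T=n^{7/2}$.

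**4.3. Auxiliary results.** Fix an epoch and condition on everything before it. Number its periods $t=1,\dots,\tau$, and let $\mu_{jt}$ be the distribution used by layer $j$ in period $t$. Write
$$H_{jt}=\sum_{a\ne z_j}\sqrt{\mu_{jt}(a)},\qquad\Lambda(x)=r(p^*)-F(x),\qquad\rho=\|q-p^*\|^2.$$
Since $W\ge0$, the quantity $\Lambda(x)$ bounds the regret of the price $p(x)$.

**Lemma 2.** *For each layer $j$ and each $y_j\in A_j$,*
$$E\sum_{t=1}^\tau\big(F(X(t)^{j\to y_j})-F(X(t))\big)\le3\bar\sigma\sqrt\tau\Big(\frac{\mathbf 1\{y_j\ne z_j\}}{\sqrt{\mu_{j1}(y_j)}}+2H_{j1}\Big)+\frac{4\bar\sigma}{\sqrt\tau}\sum_{t=1}^\tau EH_{jt}.$$

In the next two results, either $\Phi$ is used, or $\Phi^0$ is used and $\nabla r(p^*)=0$.

**Lemma 3.** *There is a configuration $y\in\prod_jA_j$ with $\Lambda(y)\le13L\theta\rho+Ck^{-2}$.*

**Proposition 3 (Regret per Epoch).** *The unconditional expected regret in epoch $e$ is at most $C\tau k^{-2}$.*

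The lower bounds rest on two families of models.

**Proposition 4 (Unknown Price Levels).** *For every integer $k$ with $1\le k\le n/N$,*
$$R^0(n,N,T)\ge c\min\{T/k^2,\ Nk\sqrt T\}.$$

**Proposition 5 (Unknown Locations of Price Steps).** *Let $k$ and $M$ be integers with $60\le M\le k$, $6kM\le n/N$, and $T\le N^2k^6M$. Then $R(n,N,T)\ge cT/k^2$.*

## 5. Discussion

**5.1. Computational aspects.** A period requires one random draw and one monotone scalar equation per layer. There are at most $Nk$ layers, each with at most $n/N+1$ positions. No demand model is estimated and no constrained optimization problem is solved. We have not optimized $\theta$ or $\Gamma$, and the stated values are not meant for practical use.

**5.2. Interpretation of the regret bounds.** A loss of $k^{-2}$ per period calls for about $s$ price steps. If constraints may bind, misplacing a step can cause a first-order loss, and the steps must be located among about $d$ positions. The proofs show that this takes about $sdk^4$ periods. For one long ladder $s=k$ and $d=k^2$, so $T\approx k^7$ and the regret is $T/k^2\approx T^{5/7}$. The other two regimes begin when first $d$, and then $s$, reaches $n$. If constraints do not bind, there is no first-order loss and $d=s$ suffices.

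**5.3. Connection to bandit problems.** For smooth and strongly concave rewards, Shamir [14] proves a lower bound of order $n\sqrt T$. Proposition 4 adapts this type of hypercube argument. The algorithm of Hazan and Levy [4] has regret $n^{3/2}\sqrt T$ on general convex sets, up to logarithms. Ito [6] obtains $n\sqrt T$, up to logarithms, under an interiority condition. The exponent $1/2$ for fixed $n$ is thus known. The new content of Theorems 1 and 2 is the sharp joint dependence on $n$, $N$, and $T$. Online learning of a monotone vector is studied by Kotłowski et al. [9], who observe labels of individual coordinates and have no exploration problem.

Several of our tools come from earlier work.

- Decomposition into level sets is classical in order-constrained optimization (Hochbaum and Queyranne [5]).
- Streeter and Golovin [15] use one learner for each component of an action. Proposition 1 resembles a smoothness inequality in the sense of Roughgarden [12].
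- The square-root update goes back to Audibert and Bubeck [1]. Bounding its error terms by the regret itself follows Zimmert and Seldin [18].
- The optimistic bonus follows Auer et al. [2]. Zhao et al. [17] combine such a bonus with truncation to handle heavy tails.
- Proposition 5 embeds parallel search problems, as in the lower bound for sparse linear bandits (Lattimore and Szepesvári [10, Chapter 24]).

**5.4. Limitations.** We do not determine the dependence on $m,L,G,\sigma$. In particular, the rates need not be sharp if the noise vanishes as $n$ grows. We also leave open general partial orders, and whether one policy can attain both (1) and (2).

## 6. Proofs

### 6.1. Proofs of §3

**Proof of Lemma 1.** Write $S_i=S_i(x)$ and $p_i=1+|S_i|$. Then
$$\int_{S_i\triangle(1,q_i]}2|u-q_i|\,du=\int_{S_i}2(u-q_i)\,du+(q_i-1)^2=(p_i-q_i)^2+1+\int_{S_i}2u\,du-p_i^2.$$
This proves (3). Taking $q=p(x)$ gives $W(x)=\Psi_{p(x)}(x)\in[0,1]$.

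Now let $q$ be aligned. The set $E_i=S_i\triangle(1,q_i]$ is the union of the layers $j$ for which $i$ lies between $z_j$ and $x_j$. Such a layer lies on one side of $q_i$, so it contributes $2\delta_j|c_j-q_i|\ge\delta_j^2$ to the integral. This gives the sum formula and the first part of (4).

Finally, $\int_{E_i}2|u-q_i|\,du\ge|E_i|^2/2$ and $\sum_i|E_i|=\sum_j\delta_j|x_j-z_j|$. The Cauchy–Schwarz inequality gives the second part. ∎

**Proof of Proposition 1.** Let $f(p)=r(p)+\frac m2\|p\|^2$. The difference $F(x)-f(p(x))$ is a constant plus a sum of functions of the individual $x_j$. It contributes equally to both sides, so it suffices to treat $f(p(x))$.

Put $p=p(x)$ and $v_j=p(x^{j\to y_j})-p$. Then $\sum_jv_j=p(y)-p$ and $\|v_j\|^2=\delta_j^2|x_j-y_j|/n$. The two inequalities in (A1) give
$$f(p(y))-f(p)\le\sum_j\langle\nabla f(p),v_j\rangle\le\sum_j\Big(f(p+v_j)-f(p)+\frac L2\|v_j\|^2\Big).\qquad∎$$

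**Proof of Proposition 2.** By (4) and $\delta_j\ge1/k$,
$$sk^2\psi_j(a)\ge s|a-z_j|/n.\tag{8}$$
If $Nk\le n$, there are at most $s$ layers, and (7) follows by summation. Otherwise $s=n$, and (8) gives $w_j(a)\le2sk^2\psi_j(a)$ for $a\ne z_j$. This again implies (7).

For geometric menus,
$$\sum_{a\ne z_j}w_j(a)^{-1}\le2\sum_{l\ge1}(1+\theta^2)^{-l}=2/\theta^2.$$
Since $w_j\ge1$ and there are at most $s=d$ layers, (5) and (6) follow.

Now consider evenly spaced menus. By (8), the sum in (5) is at most $2\sum_{l\ge1}(1+ls/d)^{-2}\le2d/s$.

To prove (6), we first count the layers of a given length. The sets $Q$ have at most $\min\{n,N(k+1)\}\le2s$ elements in total. Each element causes at most $2/\theta+2\le4/\theta$ intervals of a given length to be bisected. Hence there are at most $16s/\theta$ layers of each length.

Fix $h\ge1$ and an integer $l\ge0$. For each layer of length $2^l/k$, let $x_j\ge z_j$ be the largest position with $w_j(x_j)\le h$. For all other layers let $x_j=z_j$. Then $\Psi_q(x)\le16h/(\theta k^2)$, so (4) gives
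$$\sum_j(x_j-z_j)\le6n2^{-l}\sqrt{h/\theta}.$$
The interval $(z_j,x_j]$ contains at most $(x_j-z_j)d/n$ points of $A_j$. The same argument applies below $z_j$. Summing over $l$ and both sides, at most $24d\sqrt{h/\theta}$ terms of (6) have $w_j(a)\le h$. Since $1/w=\int_w^\infty h^{-2}dh$, the sum in (6) is at most
$$\int_1^\infty24d\sqrt{h/\theta}\;h^{-2}\,dh=48d/\sqrt\theta.\qquad∎$$

### 6.2. Proofs of §4.3

**Proof of Lemma 2.** Drop the index $j$ from $\mu$ and $y$. Let
$$\mathcal B(\nu,\mu)=\sum_a\frac{(\sqrt{\nu(a)}-\sqrt{\mu(a)})^2}{\sqrt{\mu(a)}}$$
be the Bregman divergence of $-2\sum_a\sqrt{\mu(a)}$, and let $\mathbf 1_y$ be the point mass at $y$. The update rule and the three-point identity give
$$\eta\,\hat g_t\cdot(\mathbf 1_y-\mu_{t+1})=\mathcal B(\mathbf 1_y,\mu_t)-\mathcal B(\mathbf 1_y,\mu_{t+1})-\mathcal B(\mu_{t+1},\mu_t).$$

Fix $a$. Put $\zeta=\eta\sqrt{\mu_t(a)}\,\hat g_t(a)$, and define $u$ by $\sqrt{\mu_{t+1}(a)}=(1+u)\sqrt{\mu_t(a)}$. Because $\eta\bar\sigma\le1/3$, we have $\zeta\le1/4+2/9<1/2$. The contribution of $a$ to $\eta\hat g_t\cdot(\mu_{t+1}-\mu_t)-\mathcal B(\mu_{t+1},\mu_t)$ is
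$$\sqrt{\mu_t(a)}\big(\zeta(2u+u^2)-u^2\big)\le\sqrt{\mu_t(a)}\,\frac{\zeta^2}{1-\zeta}\le2\sqrt{\mu_t(a)}\,\zeta^2.$$
Therefore
$$\sum_t\hat g_t\cdot(\mathbf 1_y-\mu_t)\le\frac{\mathcal B(\mathbf 1_y,\mu_1)}\eta+2\eta\sum_{t,a}\mu_t(a)^{3/2}\hat g_t(a)^2.\tag{9}$$

Let $E_t$ denote expectation given the periods before $t$, and put $f_t(a)=E_tF(X(t)^{j\to a})$. The layers are drawn independently, and $E[\tilde Y^2\mid X]\le\bar\sigma^2$. Hence $f_t\cdot\mu_t=E_tF(X(t))$ and, for $a\ne a^\circ$,
$$E_tZ(a)=f_t(a)-f_t(a^\circ),\qquad E_tZ(a)^2\le2\bar\sigma^2/\mu_t(a).$$
Since $(Z-b)_+\le Z^2/(4b)$ for $b>0$, truncation lowers the mean by at most the bonus. Thus
$$0\le E_t\hat g_t(a)-\big(f_t(a)-f_t(a^\circ)\big)\le\frac{2\eta\bar\sigma^2}{\sqrt{\mu_t(a)}},\qquad E_t\hat g_t(a)^2\le\frac{5\bar\sigma^2}{\mu_t(a)}.$$
At $a=a^\circ$ both the bias and the second moment vanish. Moreover, $\sum_{a\ne a^\circ}\sqrt{\mu_t(a)}\le H_{jt}$, because $a^\circ$ has the largest mass. Taking expectations in (9) yields
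$$E\sum_t\big(f_t(y)-f_t\cdot\mu_t\big)\le\mathcal B(\mathbf 1_y,\mu_1)/\eta+12\eta\bar\sigma^2\sum_tEH_{jt}.$$

Finally,
$$\mathcal B(\mathbf 1_y,\mu_1)=\mu_1(y)^{-1/2}+\sum_a\sqrt{\mu_1(a)}-2\le\mu_1(y)^{-1/2}-1+H_{j1}.$$
If $y=z_j$, then $\mu_1(y)\ge1/2$, and so $\mu_1(y)^{-1/2}-1\le1-\mu_1(y)\le H_{j1}$. Substituting the value of $\eta$ completes the proof. ∎

**Proof of Lemma 3.** Round each $p_i^*$ down to a layer endpoint of its line, and call the result $\tilde p\in\mathcal P$. By step (I), $|\tilde p_i-p_i^*|\le\max\{1/k,\theta|p_i^*-q_i|\}$. Hence
$$\|\tilde p-p^*\|^2\le k^{-2}+\theta^2\rho.\tag{10}$$
Let $x^*$ be the ordered configuration of $\tilde p$. Let $y_j$ be the point of $A_j$ nearest to $x_j^*$ among those between $z_j$ and $x_j^*$, endpoints included.

*Evenly spaced menus.* Every constraint that holds with equality at $p^*$ also does so at $\tilde p$. Thus $p^*\pm u(\tilde p-p^*)\in\mathcal P$ for small $u>0$, and consequently $\langle\nabla r(p^*),\tilde p-p^*\rangle=0$. By (A1) and (10),
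$$\Lambda(x^*)\le\tfrac L2(k^{-2}+\theta^2\rho).$$
If $d=n$, then $y=x^*$. Otherwise $d=Nk^2$ and $|y_j-x_j^*|\le n/d$. Moving layer $j$ by one position changes $r$ by at most $G\delta_j/n$ and $W$ by at most $2\delta_j/n$. Since $\sum_j\delta_j=N$, we get $\Lambda(y)\le\Lambda(x^*)+(G+m)k^{-2}$.

*Geometric menus.* Here $w_j(x_j^*)-w_j(y_j)\le\theta^2w_j(x_j^*)$, and the left side vanishes if $x_j^*=z_j$. Put $b=\|\tilde p-q\|$, so that $\Psi_q(x^*)=b^2$. By (7),
$$\Psi_q(x^*)-\Psi_q(y)\le\theta^2(k^{-2}+2b^2).$$
Each $y_j$ lies between $z_j$ and $x_j^*$. The set $E_i=S_i(y)\triangle S_i(x^*)$ therefore lies between $q_i$ and $\tilde p_i$, and
$$\Psi_q(x^*)-\Psi_q(y)=\frac1n\sum_i\int_{E_i}2|u-q_i|\,du\ge\frac1n\sum_i|E_i|^2.$$
The Cauchy–Schwarz inequality now gives
$$\Psi_{\tilde p}(y)\le\frac2n\sum_i|E_i|\,|\tilde p_i-q_i|\le2\theta b\sqrt{k^{-2}+2b^2}\le3\theta(k^{-2}+b^2).$$
By (10), $b^2\le4\rho+2k^{-2}$. Since $\nabla r(p^*)=0$, assumption (A1) and (3) imply
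$$\Lambda(y)\le\tfrac L2\|p(y)-p^*\|^2+\tfrac m2W(y)\le L\Psi_{\tilde p}(y)+L\|\tilde p-p^*\|^2\le13L\theta\rho+10Lk^{-2}.\qquad∎$$

**Proof of Proposition 3.** Condition on the start of the epoch, and take $y$ from Lemma 3. Write $\Psi=\Psi_q$. Let $\bar\Psi$ and $\bar\Lambda$ be the averages over the epoch of $E\Psi(X(t))$ and $E\Lambda(X(t))$.

By (6), (7), and the choice of the initial distributions,
$$\sum_j\Big(\frac{\mathbf 1\{y_j\ne z_j\}}{\sqrt{\mu_{j1}(y_j)}}+2H_{j1}\Big)\le\frac{50\sqrt{sd}}\theta\big(1+2k^2\Psi(y)\big).$$
By the Cauchy–Schwarz inequality, (6), and (7),
$$\sum_jH_{jt}\le\Big(\frac{48d}{\theta^2}\sum_j\sum_{a\ne z_j}\mu_{jt}(a)w_j(a)\Big)^{1/2}\le\frac{7\sqrt{sd}}\theta\big(1+2k^2E_t\Psi(X(t))\big).$$
Sum Lemma 2 over $j$ and use $\sqrt\tau\ge300\bar\sigma\theta^{-2}k^2\sqrt{sd}$. This gives
$$\frac1\tau E\sum_{t,j}\big(F(X(t)^{j\to y_j})-F(X(t))\big)\le\theta\big(k^{-2}+\Psi(y)+\bar\Psi\big).\tag{11}$$

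We next bound the error term of Proposition 1. Step (I) ensures that $\delta_j\le1/k+\theta|c_j-q_i|$ for every product $i$ in the line of layer $j$. With (4), every configuration $x$ therefore satisfies
$$\frac1n\sum_j\delta_j^2|x_j-z_j|\le\frac{\sqrt{2\Psi(x)}}k+\frac\theta2\Psi(x)\le\theta\Psi(x)+\frac1{\theta k^2}.$$
Apply this to both $X(t)$ and $y$, and use $|X_j-y_j|\le|X_j-z_j|+|y_j-z_j|$. Proposition 1 and (11) then yield
$$\bar\Lambda\le\Lambda(y)+\theta(1+L/2)\big(\bar\Psi+\Psi(y)\big)+Ck^{-2}.$$

We have $\Lambda(x)\ge\frac m2(\|p(x)-p^*\|^2+W(x))$, so (3) gives $\Psi(x)\le2\rho+4\Lambda(x)/m$. Since $4\theta(1+L/2)/m\le1/2$, it follows that
$$\bar\Lambda\le3\Lambda(y)+(8+4L)\theta\rho+Ck^{-2}\le(43L+8)\theta\rho+Ck^{-2}\le\frac m{16}\rho+Ck^{-2}.$$

Restore the epoch index. We have $\rho_1\le1$, and step (IV) gives $E\rho_{e+1}\le(2/m)E\bar\Lambda_e$. Thus
$$E\bar\Lambda_{e+1}\le\tfrac18E\bar\Lambda_e+C4^{-e}.$$
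By induction $E\bar\Lambda_e\le C4^{-e}$, with a larger $C$. ∎

*The models used in the lower bounds.* Take $\pi\in\mathcal P\cap[5/4,7/4]^n$ and $g\in\mathbb R^n$ with $\|g\|_\infty\le1/4$. Write $v=p-\pi$. Let the demands be independent Poisson variables with
$$E[D_i]=n^{-1}\big(2\pi_i-p_i+\langle g,v\rangle\big)\in\big[\tfrac1{4n},\tfrac3n\big].$$
Then
$$r(p)-r(\pi)=\bar p\,\langle g,v\rangle-\|v\|^2,\qquad\nabla r(p)=-2v+\bar p\,g+\langle g,v\rangle\mathbf 1.\tag{12}$$
The middle expression in (A1) lies between $\frac34\|p'-p\|^2$ and $\frac54\|p'-p\|^2$. Also $\|\nabla r\|_\infty\le3$ and $EY^2\le48$. So (A1)–(A3) hold.

The Kullback–Leibler divergence between Poisson laws with means $a$ and $b$ is at most $(a-b)^2/b$. By the chain rule, under any policy the laws of the complete history for two vectors $g,g'$ satisfy
$$\mathrm{KL}(P_g,P_{g'})\le4E_g\sum_{t=1}^T\langle g-g',v(t)\rangle^2.\tag{13}$$

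**Proof of Proposition 4.** Give the $i$th product of each line the base price $\pi_i=5/4+iN/(2n)$. Let $s=Nk$ and $b=\lfloor n/s\rfloor\ge n/(2s)$. In each line choose $k$ disjoint blocks of $b$ consecutive products.

Let $\phi_l$ equal $\min\{i,b+1-i\}/b$ at the $i$th product of block $l$, and zero outside that block. Then $1/(24s)\le\|\phi_l\|^2\le1/s$. The vectors $\hat\phi_l=\phi_l/\|\phi_l\|$ are orthonormal. Take independent uniform signs $\omega_l$ and set
$$g=\gamma\sum_{l=1}^s\omega_l\phi_l,\qquad\gamma^2=c_0\min\{k^{-2},s/\sqrt T\},\qquad c_0=10^{-4}.$$

By (12), the unconstrained maximizer $\pi+v^*$ satisfies
$$2v^*=(\bar\pi+\bar v^*)g+\langle g,v^*\rangle\mathbf 1.$$
Hence $\|v^*\|_\infty\le2\gamma$ and $\|v^*-\bar\pi g/2\|_\infty\le2\gamma^2$. Neighboring coordinates of $v^*$ differ by at most $2\gamma/b<N/(2n)$. So this maximizer lies in $\operatorname{int}(\mathcal P)$. Moreover,
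$$\omega_l\langle\hat\phi_l,v^*\rangle\ge\frac{\gamma\|\phi_l\|}2-\frac{2\gamma^2}{\sqrt s}\ge\frac\gamma{20\sqrt s}.$$
The regret in a period is therefore at least
$$\tfrac12\|v-v^*\|^2\ge\frac{\gamma^2}{800s}\,\#\{l:\omega_l\langle\hat\phi_l,v\rangle\le0\}.\tag{14}$$

Suppose that the regret, averaged over $\omega$, is at most $T\gamma^2$; otherwise we are done. Then $E\sum_t\|v(t)\|^2\le12T\gamma^2$. Let $P_{l\pm}$ be the law of the history given $\omega_l=\pm1$. We use (13), joint convexity of KL, and the bound $E_{l+}\le2E$ for nonnegative variables. They give
$$\frac1s\sum_l\mathrm{KL}(P_{l+},P_{l-})\le\frac{32\gamma^2}{s^2}E\sum_t\|v(t)\|^2\le384c_0^2<\frac12.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. The count in (14) then has expectation at least $s/4$ in every period. The regret is at least $T\gamma^2/3200$. ∎

**Proof of Proposition 5.** Let $s=Nk$ and $b=\lfloor n/(6sM)\rfloor\ge n/(12sM)$. At the bottom of each line form $k$ consecutive blocks of $6Mb$ products. On the $i$th block of a line set $\pi=5/4+(i-1)/(2k)$, and on the remaining products set $\pi=7/4$. Index all blocks by $l=1,\dots,s$.

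Cut the middle third of each block into $M$ cells of $2b$ products. Let $\Delta_{la}$ be the average price on the upper half of cell $a$ of block $l$, minus the average price on its lower half. Let $V_l=n^{-1}\sum_{i\in\text{block }l}v_i^2$.

For an admissible price, $v$ is nondecreasing on each block. So $\Delta_{la}\ge0$ and $\sum_a\Delta_{la}\le\alpha_+-\alpha_-$, where $\alpha_+$ and $\alpha_-$ are the averages of $v$ on the top and bottom thirds. Each third has at least $n/(6s)$ products, so $V_l\ge(\alpha_+^2+\alpha_-^2)/(6s)$. Consequently,
$$\sum_a\Delta_{la}^2\le\Big(\sum_a\Delta_{la}\Big)^2\le12sV_l.\tag{15}$$
This is the limit that the ladder places on price dispersion.

Put $\kappa=1/(48ks)$ and $\varepsilon=\kappa^2s^2=(48k)^{-2}$. Draw the $\omega_l$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,M\}$. If $\omega_l\ne0$, let $g$ equal $\kappa n/b$ on the upper half of cell $\omega_l$ and $-\kappa n/b$ on its lower half. Let $g$ vanish elsewhere. Then
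$$\|g\|_\infty\le\frac M{4k}\le\frac14,\qquad\langle g,v\rangle=\kappa\sum_{l:\,\omega_l\ne0}\Delta_{l\omega_l}.$$

*The gain of an informed seller.* In every block with $\omega_l\ne0$, take $v=-\kappa s$ below the middle of cell $\omega_l$ and $v=\kappa s$ above it. Take $v=0$ elsewhere. This price is admissible because $2\kappa s\le1/(2k)$. By (12) and $\bar p\ge1$, each such block gains at least $2\kappa^2s-\kappa^2s=\varepsilon/s$. Averaging over $\omega$,
$$E[r(p^*)-r(\pi)]\ge\varepsilon/2.\tag{16}$$

*The gain of an arbitrary policy.* Put $J_{la}=(2\kappa\Delta_{la}-V_l)_+$. By (12), (15), and $\bar p\le2$,
$$r(p)-r(\pi)\le\sum_{l:\,\omega_l\ne0}J_{l\omega_l},\qquad\sum_aJ_{la}\le\big(2\kappa\sqrt{12sV_l}-V_l\big)_+\le\frac{12\varepsilon}s.\tag{17}$$
Since $2\kappa\sqrt{12sV_l}\le V_l/2+24\varepsilon/s$, we also have $r(p)-r(\pi)\le24\varepsilon-\|v\|^2/2$.

Suppose that the regret, averaged over $\omega$, is at most $T\varepsilon/4$. The last inequality then gives $E\sum_t\|v(t)\|^2\le49T\varepsilon$. Let $P_{la}$ be the law of the history given $\omega_l=a$. By (13), joint convexity of KL, (15), and $E_{l0}\le2E$,
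$$\frac1{sM}\sum_l\sum_{a=1}^M\mathrm{KL}(P_{l0},P_{la})\le\frac{48\kappa^2}M\sum_lE_{l0}\sum_tV_l(t)\le\frac{4704\,T\varepsilon^2}{s^2M}\le10^{-3}.$$
The last step uses $T\le s^2k^4M$. The average total variation distance between $P_{l0}$ and $P_{la}$ is thus below $1/44$.

Let $\bar J_{la}\in[0,12\varepsilon/s]$ be the time average of $J_{la}$. Replacing $P_{la}$ by $P_{l0}$ and using (17), we obtain
$$\frac1TE\sum_t\big(r(p(t))-r(\pi)\big)\le\frac1{2M}\sum_l\sum_{a=1}^ME_{la}\bar J_{la}\le6\varepsilon\Big(\frac1M+\frac1{44}\Big)<\frac\varepsilon4.$$
Together with (16), this contradicts the supposition. The regret therefore exceeds $T\varepsilon/4$. ∎

### 6.3. Proofs of §§4.1 and 4.2

**Upper bounds.** Let period $T$ lie in epoch $e$, with $k=2^e$. The ratio of consecutive epoch lengths lies between $16$ and $128$. Hence $T\le2\tau_e$, and $\tau_e\le128T$ if $e\ge2$. Summing Proposition 3 over the epochs gives
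$$\operatorname{Regret}(T)\le CT/k^2.$$
For $e=1$ this holds because the regret in a period is at most $G$.

Under $\Phi$ we have $sd=\min\{N^2k^3,Nnk,n^2\}$. The inequality $T\le2\Gamma sdk^4$ then implies
$$k^{-2}\le C\min\{1,\ (N^2/T)^{2/7},\ (Nn/T)^{2/5},\ n/\sqrt T\}.$$
Under $\Phi^0$ we have $sd=\min\{N^2k^2,n^2\}$, which gives
$$k^{-2}\le C\min\{1,\ (N^2/T)^{1/3},\ n/\sqrt T\}.$$
These are the upper bounds of Theorems 1 and 2.

**Lower bounds.** Write $n'=n/N$ and $T'=T/N^2$. Proposition 4 with $k=\min\{n',\lceil T'^{1/6}\rceil\}$ gives
$$R^0(n,N,T)\ge cT\min\{1,\ T'^{-1/3},\ n'T'^{-1/2}\}.\tag{18}$$
This completes the proof of Theorem 2.

For Theorem 1, take
$$k=\big\lceil\max\{60,\ T'^{1/7},\ (12T'/n')^{1/5}\}\big\rceil,\qquad M=\min\{k,\lfloor n'/(6k)\rfloor\}.$$
If $n'\ge360k$, then $M\ge60$ and $k^6M\ge\min\{k^7,k^5n'/12\}\ge T'$. Proposition 5 gives
$$R(n,N,T)\ge cT\min\{1,\ T'^{-2/7},\ (n'/T')^{2/5}\},$$
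which is at least $c$ times (1).

If $n'<360k$, the definition of $k$ implies $n'\le C\max\{1,T'^{1/6}\}$. Then (18) gives $R\ge R^0\ge c\min\{T,n\sqrt T\}$, which is again at least $c$ times (1). ∎
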